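\documentclass[11pt,oneside]{article}

\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[a4paper]{geometry}
\usepackage{setspace}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[definition]{Remark}

\newcommand{\bb}[1]{\boldsymbol{#1}}
\newcommand{\Z}{\boldsymbol{Z}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\h}{\boldsymbol{h}}
\newcommand{\G}{\boldsymbol{\gamma}}
\newcommand{\0}{\boldsymbol{0}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{A Short Proof of the Characterization Theorem\\ for Pseudo-Variograms}
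\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\setstretch{1.25}
\begin{abstract}
D\"orr and Schlather showed that a matrix-valued function on $\RR^d$ is the pseudo-variogram of a centred Gaussian random field, if and only if it is conditionally negative definite in the sense of Gesztesy and Pang and its diagonal entries vanish at the origin. We give a short proof of the full theorem. Necessity follows by expanding one square, and sufficiency by composing a bilinear form with a projection. The only result quoted in the proof is the existence of Gaussian families with prescribed covariances. The argument pares down classical univariate ideas, and needs neither a calculation with an auxiliary covariance kernel nor a Hilbert space embedding. It also yields the accompanying Schoenberg-type theorem without Schur's product theorem.
\end{abstract}

{\small
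\noindent\textit{Keywords}: multivariate geostatistics; pseudo-variogram; conditionally negative definite; Gaussian random field
}

\section{Introduction}

When several spatial variables are modelled jointly, their dependence can be described by the variances of differences between them. Anyone who proposes a parametric model for these variances has to make sure that some random field attains them.

Let $\Z(\x)=(Z_1(\x),\dots,Z_m(\x))^\top$, $\x\in\RR^d$, be an intrinsically stationary random field. This means that, for each $\h\in\RR^d$, the increments $\Z(\x+\h)-\Z(\x)$, $\x\in\RR^d$, have finite, translation invariant first and second moments. Half the covariance matrix of such an increment, as a function of $\h$, is the cross-variogram \cite{myers1982}. Suppose also that all differences $Z_i(\x)-Z_j(\y)$ are square integrable, and that
\begin{equation}\label{eq:pseudo}
\tfrac12\Var\bigl(Z_i(\x)-Z_j(\y)\bigr)=\gamma_{ij}(\x-\y),\qquad \x,\y\in\RR^d,\quad i,j=1,\dots,m,
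\end{equation}
for a function $\G:\RR^d\to\RR^{m\times m}$. Then $\G$ is the pseudo-variogram of $\Z$. It is used in co-kriging \cite{myers1991}, and it parametrizes multivariate Brown-Resnick processes \cite{genton2015,oesting2017}.

D\"orr and Schlather \cite[Theorem 2.2]{doerr2021} determined which functions are pseudo-variograms, using a notion of conditional negative definiteness from \cite{gesztesy2017}. Their proof adapts the univariate one of Matheron \cite{matheron1972}. It introduces the matrix-valued kernel
\begin{equation}\label{eq:kernel}
C_{ij}(\x,\y)=\gamma_{i1}(\x)+\gamma_{j1}(\y)-\gamma_{ij}(\x-\y),
\end{equation}
and calculates with it three times: for necessity, for the positive definiteness of \eqref{eq:kernel}, and for the stationarity of the resulting differences.

The matrix notation can be avoided by regarding $\Z$ as a univariate field on $\RR^d\times\{1,\dots,m\}$. This device is well known, see \cite[Section 2]{guella2020}, for instance. Emery and Lantu\'ejoul \cite[Section 3.4]{emery2026} point it out for pseudo-variograms, and recover the criterion, for kernels, within a theory of random fields with values in a prescribed closed set. After this reduction, the shortest routes known to us lead through one of two classical results. The first is the scalar lemma behind \eqref{eq:kernel}, see \cite[Chapter 3, Lemma 2.1]{berg1984}. The second is Schoenberg's embedding into a Hilbert space \cite{schoenberg1938}, see also \cite[Appendix C.2]{bekka2008}. Either result contains the passage from conditional to unconditional definiteness, which is the point of the theorem, so its proof has to be counted as part of the route.

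The purpose of this note is to make that passage directly. A form which is non-negative on a subspace becomes non-negative everywhere when it is composed with a projection onto the subspace, and it keeps its values there. Since the theorem only concerns these values, nothing about the extended form has to be calculated. The ingredients are not new. Treating a random field as a linear map on weights that sum to zero is Matheron's point of view \cite{matheron1973}, and the bilinear form used below is the starting point of the construction in \cite[Appendix C.2]{bekka2008}, which is the closest earlier argument. Our contribution is the shortened proof. We give it in Section~\ref{sec:contrasts}, where Remark~\ref{rem:comparison} lists the steps that are saved. In Section~\ref{sec:schoenberg}, we deduce the second characterization of \cite{doerr2021} from the same construction.

\section{Conditional negative definiteness and contrasts}\label{sec:contrasts}

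We use the following notion, see \cite[Definition 2.1]{doerr2021} and \cite[Lemma 2.5]{gesztesy2017}.

\begin{definition}\label{def:cnd}
We call $\G:\RR^d\to\RR^{m\times m}$ conditionally negative definite, if $\G(-\h)=\G(\h)^\top$ for all $\h\in\RR^d$, and
\begin{equation}\label{eq:cnd}
\sum_{k=1}^n\sum_{l=1}^n \bb{a}_k^\top\G(\x_k-\x_l)\bb{a}_l\le 0
\end{equation}
whenever $n\in\NN$, $\x_1,\dots,\x_n\in\RR^d$, and the $nm$ components of $\bb{a}_1,\dots,\bb{a}_n\in\RR^m$ add up to zero.
\end{definition}

Let $T=\RR^d\times\{1,\dots,m\}$, and fix any $o\in T$. For $p=(\x,i)$ and $q=(\y,j)$, write $Z_p=Z_i(\x)$ and $g(p,q)=\gamma_{ij}(\x-\y)$. Let $F$ be the vector space of finitely supported functions $a:T\to\RR$, with its basis of indicator functions $\delta_p$, $p\in T$. We call $a\in F$ a \emph{contrast} if $\sum_p a_p=0$, and we put
\[
Z(a)=\sum_p a_pZ_p,\qquad \langle a,b\rangle=-\sum_{p,q}a_pb_q\,g(p,q),\qquad a,b\in F.
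\]
The left-hand side of \eqref{eq:cnd} is $-\langle a,a\rangle$ for $a=\sum_{k,i}(\bb{a}_k)_i\,\delta_{(\x_k,i)}$. Thus, Definition~\ref{def:cnd} says precisely that $g$ is symmetric and $\langle a,a\rangle\ge0$ for all contrasts $a$.

The one result we quote is the existence theorem for Gaussian families \cite[Section 12.1]{dudley2002}, on which the proof in \cite{doerr2021} relies as well.
\begin{itemize}
\item[(G)] If $B$ is a symmetric bilinear form on $F$ with $B(a,a)\ge0$ for \emph{all} $a\in F$, then there is a centred Gaussian family $(Z_p)_{p\in T}$ with $\Cov(Z(a),Z(b))=B(a,b)$ for all $a,b\in F$.
\end{itemize}
This is Kolmogorov's extension theorem for the centred normal distributions with covariance matrices $(B(\delta_p,\delta_q))_{p,q\in S}$, where $S\subset T$ is finite.

\begin{theorem}[D\"orr and Schlather]\label{thm:main}
A function $\G:\RR^d\to\RR^{m\times m}$ is the pseudo-variogram of a centred Gaussian random field, if and only if it is conditionally negative definite and $\gamma_{ii}(\0)=0$ for $i=1,\dots,m$. Both conditions also hold for the pseudo-variogram of any other random field.
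\end{theorem}

\begin{proof}
Let $\Z$ be any random field with pseudo-variogram $\G$. After subtracting the constant $\EE(Z_p-Z_o)$ from each $Z_p$, we have $g(p,q)=\frac12\EE(Z_p-Z_q)^2$. Hence $g$ is symmetric and $g(p,p)=0$. For a contrast $a$,
\[
\langle a,a\rangle=\EE\Bigl[-\frac12\sum_{p,q}a_pa_q(Z_p-Z_q)^2\Bigr]=\EE\bigl[Z(a)^2\bigr]\ge0,
\]
because the terms $Z_p^2$ and $Z_q^2$ drop out of the sum when the weights add up to zero.

Conversely, let $\G$ be conditionally negative definite. The linear map $Pa=a-(\sum_pa_p)\delta_o$ sends every $a\in F$ to a contrast, so (G) applies to $B(a,b)=\langle Pa,Pb\rangle$. As $P$ leaves contrasts unchanged, the resulting centred Gaussian field satisfies
\begin{equation}\label{eq:key}
\Cov(Z(a),Z(b))=\langle a,b\rangle\qquad\text{for all contrasts } a,b.
\end{equation}
Every increment $Z_i(\x+\h)-Z_i(\x)$ is $Z(a)$ for a contrast $a$, and $\langle a,b\rangle$ does not change when $a$ and $b$ are translated by the same vector of $\RR^d$, since $g$ does not. So $\Z$ is intrinsically stationary. If, moreover, $\gamma_{ii}(\0)=0$ for all $i$, then \eqref{eq:key} with $a=b=\delta_p-\delta_q$ reads $\Var(Z_p-Z_q)=2g(p,q)$, which is \eqref{eq:pseudo}.
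\end{proof}

\begin{remark}\label{rem:comparison}
The routes through the kernel \eqref{eq:kernel} and through a Hilbert space both need the existence of Gaussian families, too. They differ from the proof above as follows.
\begin{enumerate}
\item[(i)] In \cite{doerr2021}, necessity is proved by identifying \eqref{eq:kernel} as the covariance of a modified field and then cancelling two of its three terms. Positive definiteness of \eqref{eq:kernel} is proved by adjoining a point and a test vector and expanding the enlarged double sum. Stationarity is checked by reducing a twelve-term expression to four terms. Passing to $T$ and using \cite[Chapter 3, Lemma 2.1]{berg1984} lightens the notation, but the expansion remains, inside the proof of that lemma, and the terms involving the base point still have to be cancelled afterwards. Above, the first of these calculations is replaced by the expansion of a square, and the other two do not occur.
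\item[(ii)] The construction in \cite[Appendix C.2]{bekka2008} equips the contrasts with a multiple of $\langle\cdot,\cdot\rangle$, shows that the null vectors form a subspace, passes to the quotient, and completes it. A random field is then obtained by composing the embedding of $T$ with a Gaussian process on this Hilbert space. Since (G) admits degenerate forms, we keep the form and omit the null space, the quotient, the completion and the embedding.
\end{enumerate}
The gain lies in the verification, and the field itself is the familiar one: for $o=(\0,1)$ and a pseudo-variogram $\G$, writing out $\langle P\delta_p,P\delta_q\rangle$ gives \eqref{eq:kernel}. The proof never does so, and any other linear projection onto the contrasts would serve equally well.
\end{remark}

The structure of $\RR^d$ enters only in the step on translations. Without that step, the proof characterizes the kernels $\frac12\Var(Z_i(\x)-Z_j(\y))$ on an arbitrary non-empty set of locations, cf.\ \cite[Section 2]{doerr2022} and \cite[Section 3.4]{emery2026}.

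Two consequences of Theorem~\ref{thm:main} are derived in \cite[Corollaries 2.3 and 2.4]{doerr2021} by optimizing over test vectors in \eqref{eq:cnd}. It is quicker to read them off the random field. The second one goes back to \cite{oesting2017}, where it was also obtained by a stochastic argument.

\begin{corollary}
Let $\G:\RR^d\to\RR^{m\times m}$ be a pseudo-variogram. Then $\G$ is also a cross-variogram, if and only if all its entries are the same function. Furthermore, every pseudo-variogram satisfies
\[
\Bigl|\sqrt{\gamma_{ii}(\h)}-\sqrt{\gamma_{ij}(\h)}\Bigr|\le\sqrt{\gamma_{ij}(\0)},\qquad \h\in\RR^d,\quad i,j=1,\dots,m.
\]
\end{corollary}

\begin{proof}
Take a centred Gaussian field $\Z$ with pseudo-variogram $\G$. If $\G$ is a cross-variogram, then $\G(\0)$ is the zero matrix. Hence $Z_i(\x)=Z_1(\x)$ almost surely for each $\x$ and $i$, and so $\gamma_{ij}=\gamma_{11}$. If, conversely, all entries equal $\gamma_{11}$, then $\G$ is the cross-variogram of $(Z_1,\dots,Z_1)^\top$. The last assertion is the triangle inequality in $L^2$ for the three points $Z_i(\h)$, $Z_i(\0)$ and $Z_j(\0)$.
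\end{proof}

\section{The Schoenberg-type theorem}\label{sec:schoenberg}

We obtained \eqref{eq:key} before using the condition $\gamma_{ii}(\0)=0$. The construction therefore also gives \cite[Theorem 3.2]{doerr2021}, which makes no assumption on the diagonal. Let $\exp^\ast$ denote the entrywise exponential. A function $\bb{C}:\RR^d\to\RR^{m\times m}$ is positive definite if $\bb{C}(-\h)=\bb{C}(\h)^\top$ and $\sum_{k,l}\bb{a}_k^\top\bb{C}(\x_k-\x_l)\bb{a}_l\ge0$ for all finite families of points $\x_k\in\RR^d$ and vectors $\bb{a}_k\in\RR^m$.

\begin{theorem}\label{thm:schoenberg}
For $\G:\RR^d\to\RR^{m\times m}$, conditional negative definiteness of $\G$ is equivalent to positive definiteness of all the functions $\exp^\ast(-t\G)$, $t>0$.
\end{theorem}

\begin{remark}
Theorem~\ref{thm:schoenberg} is also found in \cite[Theorems 2.6 and 2.7]{gesztesy2017}, where the forward implication is reduced to the corresponding fact for finite matrices. The proof in \cite{doerr2021} combines a variant of \eqref{eq:kernel} with the exponential series and Schur's product theorem. We use the characteristic function of the normal distribution instead, an idea due to Schoenberg \cite{schoenberg1938} in the scalar case. The argument for the converse is the usual one.
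\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:schoenberg}]
Let $\G$ be conditionally negative definite, and let $\Z$ be a centred Gaussian field satisfying \eqref{eq:key}. Then $Z_p-Z_q$ is normal with mean zero and variance $2g(p,q)-g(p,p)-g(q,q)$. For $t>0$, the complex random variables
\[
Y_p=\exp\bigl(\mathrm{i}\sqrt t\,Z_p-\tfrac t2\,g(p,p)\bigr),\qquad p\in T,
\]
thus satisfy $\EE[Y_p\overline{Y_q}]=e^{-tg(p,q)}$. This kernel is symmetric, and
\[
\sum_{p,q}a_pa_q\,e^{-tg(p,q)}=\EE\Bigl|\sum_pa_pY_p\Bigr|^2\ge0,\qquad a\in F.
\]

Conversely, let $\exp^\ast(-t\G)$ be positive definite for all $t>0$. Then $g$ is symmetric. For a contrast $a$, the function $f(t)=\sum_{p,q}a_pa_qe^{-tg(p,q)}$ vanishes at $t=0$ and is non-negative for $t>0$. Hence $\langle a,a\rangle=f'(0)\ge0$.
\end{proof}

By (G), the correlation functions of stationary $m$-variate random fields are the positive definite functions whose diagonal entries equal one at the origin. Theorems~\ref{thm:main} and~\ref{thm:schoenberg} therefore give \cite[Corollary 3.4]{doerr2021}.

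\begin{corollary}
The pseudo-variograms are exactly those functions $\G:\RR^d\to\RR^{m\times m}$ for which every $\exp^\ast(-t\G)$, $t>0$, is the correlation function of a stationary $m$-variate random field.
\end{corollary}

\end{document}
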